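\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\So}{\mathring{S}_h}
\newcommand{\pb}{\overline{\phi}}
\newcommand{\hp}{\hat\phi}
\newcommand{\hm}{\hat\mu}

\begin{document}
\title{Uniform Bounds for a Mixed Finite Element Method for the Cahn-Hilliard
Equation with One Newton Iteration per Time Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study the $P_1$ mixed finite element convex splitting scheme for the
Cahn-Hilliard equation with the quartic potential, when each nonlinear solve is
replaced by one Newton iteration started from the previous time level and the linear
systems are solved exactly. For shape regular meshes in two and three dimensions and
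data with mean in $[-1,1]$, we prove that the energy is bounded uniformly in time, in
the mesh size and in the time step size. The bound is polynomial in the initial energy
and the reciprocal of the interfacial width. An exponential bound holds for any
bounded number of iterations per step. The energy itself decreases for small time
steps, but it can increase by an arbitrarily large factor for large ones. For
sufficiently smooth solutions and small time steps, one iteration retains the error
estimate of the nonlinear scheme.
\end{abstract}

\section{Introduction}\label{sec:Intro}
Let $\Omega\subset\mathbb{R}^d$ ($d=2,3$) be a bounded connected Lipschitz polygon or
polyhedron and let $0<\eps\le1$ be the interfacial width parameter. The Cahn-Hilliard
equation \cite{CH}
\begin{equation}\label{eq:CH}
 \partial_t\phi=\eps\Delta\mu,\qquad \mu=\eps^{-1}(\phi^3-\phi)-\eps\Delta\phi,
\end{equation}
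with $\partial_n\phi=\partial_n\mu=0$ on $\partial\Omega$, conserves the mean of $\phi$
and dissipates the energy
\[
 E(\phi)=\int_\Omega\Big(\frac1{4\eps}(\phi^2-1)^2+\frac\eps2|\nabla\phi|^2\Big)dx.
\]
The convex splitting scheme \cite{ES,Eyre} treats $\phi^3$ implicitly and $-\phi$
explicitly. It dissipates $E$ for every time step size $\tau$, at the price of a
nonlinear system in each step.

Brenner, Diegel and Sung \cite{BDS} solve this system, for the mixed finite element
method of \cite{DFW}, by Newton's iteration combined with a preconditioned minimal
residual algorithm. They report that their stopping criterion was met after a single
Newton iteration in every time step, and the same observation is made for a second
order method in \cite{BDS2}. A computation with one iteration per step is a run of a
\emph{linear} scheme, to which the stability theory of convex splitting does not
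apply. This leads to the question treated here: does unconditional stability survive
if Newton's iteration is always stopped after one step, or after a bounded number of
steps, regardless of the residual?

Many linear schemes for \eqref{eq:CH} have been analyzed. Stability for all $\tau$
has been obtained by truncating the potential and adding a stabilization term
\cite{SY}, by adding a stabilization term whose size depends on the data
\cite{LQT,Li}, and by introducing auxiliary variables and a modified energy
\cite{GT,SXY}. The implicit-explicit scheme without such modifications is energy
stable under a restriction on $\tau$ \cite{LT}. Taylor linearization of the potential
is among the devices studied in \cite{GT}. One Newton step for an implicit method is
also the simplest Rosenbrock method, and conditions for the monotonicity of such a
method for dissipative ordinary differential equations are given in \cite{Hund}. We
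are not aware of an earlier bound for the Newton linearization of the untruncated cubic
that holds for all $\tau$ and all time.

We use $P_1$ elements on shape regular meshes, start each Newton iteration from the
previous time level, solve the linear systems exactly, and assume that the mean of
the initial value $\phi^0$ lies in $[-1,1]$. Our results are the following.
\begin{itemize}
\item With one iteration per time step, the computed solutions satisfy
\[
 \sup_{m\ge0}E(\phi^m)\le\big(C(1+E(\phi^0))/\eps\big)^c
\]
for every $\tau>0$ and every mesh size. With at most $k$ iterations per step, the same
holds with the exponential of such a quantity, and with $C$ and $c$ depending on $k$
(Corollary~\ref{cor:Uniform}). For each $\tau$ and $\eps$ there is also an absorbing
ball in $H^1(\Omega)$ that is independent of the mesh size and of $\phi^0$
(Theorem~\ref{thm:Main}).
\item These bounds do not come from an energy law. Such a law holds for small $\tau$
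(Theorem~\ref{thm:Energy}). But if $C\eps^2\le\tau\le1$ and the mesh is fine enough,
a single step with one iteration can multiply the energy by a fixed multiple of
$\tau/\eps^2$ (Theorem~\ref{thm:Failure}).
\item For smooth solutions and small $\tau$, the scheme with one iteration inherits
the optimal error estimate of the nonlinear scheme (Corollary~\ref{cor:Error}).
\end{itemize}

The proofs start from the factorization
\begin{equation}\label{eq:Factor}
 v^3+3v^2(v^+-v)=3v^2w,\qquad w=v^+-\tfrac23v,
\end{equation}
of the Newton linearization of the cubic at $v$, where $v^+$ is the next iterate. The
linearized term has a sign when it is tested with $w$. For one iteration and data
with zero mean this leads directly to an explicit bound. In general we use
\eqref{eq:Factor} to show that the iteration essentially multiplies large values by
$\frac23$. Growth can then only come from the region where the iterate is small, and
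it uses up that region.

We describe the method in Section~\ref{sec:Method} and prove the uniform bounds in
Section~\ref{sec:Bounds}. Section~\ref{sec:Energy} is devoted to the energy law and
Section~\ref{sec:Error} to error estimates. Some open questions are collected in
Section~\ref{sec:Conclusions}.

\section{A Mixed Finite Element Method with a Truncated Newton Iteration}
\label{sec:Method}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of
$L^2(\Omega)$, and $a(f,g)=(\nabla f,\nabla g)$. Let $\mathcal T_h$ be a shape regular
simplicial triangulation of $\Omega$ (cf.\ \cite{BS}), let $S_h$ be the space of
continuous piecewise linear functions, and let $\So$ be its subspace of functions
with zero mean. We fix $\phi^0\in S_h$ with mean $\pb\in[-1,1]$.

The convex splitting method of \cite{DFW}, in the zero mean form used in \cite{BDS},
sets $\hp^0=\phi^0$ and determines $\hp^m\in\pb+\So$ and $\hm^m\in\So$ by
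\begin{subequations}\label{eq:Scheme}
\begin{alignat}{2}
 \tau^{-1}(\hp^m-\hp^{m-1},\nu)+\eps\,a(\hm^m,\nu)&=0&\qquad&\forall\,\nu\in\So,
 \label{eq:SchemeA}\\
 (\hm^m,\psi)-\eps^{-1}\big((\hp^m)^3-\hp^{m-1},\psi\big)-\eps\,a(\hp^m,\psi)&=0
 &&\forall\,\psi\in\So.
\end{alignat}
\end{subequations}

\begin{rem}\label{rem:Known}
Let $\phi^0$ be the Ritz projection of $\phi(0)\in H^2(\Omega)$ with the same mean.
For quasi-uniform meshes, small $\tau=T/M$, and a solution of \eqref{eq:CH} with
$\phi\in H^2(0,T;L^2)\cap L^\infty(0,T;W^{1,6})\cap H^1(0,T;H^2)$ and
$\mu\in L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$, the error estimate for \eqref{eq:Scheme}
reads $($see {\rm\cite{DFW}} and {\rm\cite[Remark~2.1]{BDS})}
\begin{equation}\label{eq:KnownError}
 \max_{0\le m\le M}\|\nabla(\phi(m\tau)-\hp^m)\|^2
 +\tau\sum_{m=1}^M\|\nabla(\mu(m\tau)-\hm^m)\|^2\le C(\eps,T)(\tau^2+h^2).
\end{equation}
It will only be used in Corollary~{\rm\ref{cor:Error}}.
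\end{rem}

To eliminate the chemical potential, define $G_h:L^2(\Omega)\to\So$ by
$a(G_hf,\nu)=(f,\nu)$ for all $\nu\in\So$, and put
\[
 (f,g)_{-1}=a(G_hf,G_hg),\qquad \|f\|_{-1}^2=(f,f)_{-1},\qquad
 N(f)=\tau^{-1}\|f\|_{-1}^2+\eps^2\|\nabla f\|^2 .
\]
The seminorm $\|\cdot\|_{-1}$ vanishes on constants. If $\kappa$ is the first nonzero
Neumann eigenvalue of $-\Delta$ on $\Omega$, then for $f\in H^1(\Omega)$ and
$\psi\in\So$
\begin{equation}\label{eq:Dual}
 |(f,\psi)|\le\|f\|_{-1}\|\nabla\psi\|,\qquad
 \|f\|_{-1}\le\kappa^{-1/2}\|f\|,\qquad \|f\|_{-1}\le\kappa^{-1}\|\nabla f\|.
\end{equation}
In particular,
\begin{equation}\label{eq:Eta}
 \eps^2\|\nabla f\|^2\ge\eta N(f),\qquad\text{where}\quad
 \eta^{-1}=1+(\tau\eps^2\kappa^2)^{-1}.
\end{equation}

Let $u\in\pb+\So$ be the previous time level and $v\in\pb+\So$ the current Newton
iterate. Since \eqref{eq:SchemeA} is linear, the next iterate $v^+$ comes with the
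chemical potential $-(\eps\tau)^{-1}G_h(v^+-u)$. By \eqref{eq:Factor}, $v^+$ is the
solution in $\pb+\So$ of
\begin{equation}\label{eq:Newton}
 \tau^{-1}(v^+-u,\psi)_{-1}+\eps^2a(v^+,\psi)+3(v^2w,\psi)-(u,\psi)=0
 \qquad\forall\,\psi\in\So,
\end{equation}
where $w=v^+-\frac23v$. This linear problem is symmetric positive definite.

Fix an integer $k\ge1$. The \emph{truncated scheme} is defined for $m\ge1$ by
\begin{equation}\label{eq:Truncated}
 u=v_0=\phi^{m-1},\qquad v_{j+1}=v_j^+\quad(0\le j<k_m),\qquad \phi^m=v_{k_m},
\end{equation}
and $\mu^m=-(\eps\tau)^{-1}G_h(\phi^m-\phi^{m-1})$. The integers $k_m\in\{1,\dots,k\}$
are arbitrary, so they may be chosen by any stopping rule. For $k=1$ the scheme is
linear.

\begin{rem}
The initial guess for Newton's iteration is not specified in {\rm\cite{BDS}}. The
choice $v_0=\phi^{m-1}$ is part of our definition.
\end{rem}

In Sections~\ref{sec:Bounds} and~\ref{sec:Energy}, $C$ denotes generic positive
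constants that depend only on $\Omega$, the shape regularity of $\mathcal T_h$ and $k$.

\section{Uniform Bounds}\label{sec:Bounds}
We begin with the first Newton iteration, where $v=u$. The mean of $w$ is $\pb/3$.
Hence $\psi=w-\frac13\pb\chi$ is admissible in \eqref{eq:Newton} for any
$\chi\in S_h$ with mean $1$. For any symmetric bilinear form we have, in the obvious
notation,
\begin{align*}
 6(v^+-u)\cdot w&=|v^+|^2-|u|^2+5|v^+-u|^2,\\
 6\,v^+\cdot w&=|v^+|^2-|u|^2+|v^+|^2+|2v^+-u|^2.
\end{align*}
Applying the first identity to $(\cdot,\cdot)_{-1}$ and the second to $a(\cdot,\cdot)$,
we find
\begin{multline*}
 N(v^+)-N(u)+5\tau^{-1}\|v^+-u\|_{-1}^2+\eps^2\|\nabla v^+\|^2
 +\eps^2\|\nabla(2v^+-u)\|^2\\
 =\int_\Omega\big(6uw-18u^2w^2\big)dx+2\pb\,L(\chi),
\end{multline*}
where
\begin{equation}\label{eq:L}
 L(\chi)=\tau^{-1}(v^+-u,\chi)_{-1}+\eps^2a(v^+,\chi)+3(u^2w,\chi)-(u,\chi).
\end{equation}
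Since $6t-18t^2\le\frac12$ for all real $t$, it follows that
\begin{equation}\label{eq:Key}
 N(v^+)+\eps^2\|\nabla v^+\|^2\le N(u)+\tfrac12|\Omega|+2\pb\,L(\chi).
\end{equation}
This settles the case of zero mean.

\begin{thm}\label{thm:ZeroMean}
If $k=1$ and $\pb=0$, then for all $\tau>0$ and $m\ge1$
\[
 N(\phi^m)\le\frac{N(\phi^0)}{(1+\eta)^m}+\frac{|\Omega|}{2\eta}
 \qquad\text{and}\qquad
 \frac1m\sum_{j=1}^m\eps^2\|\nabla\phi^j\|^2\le\frac{N(\phi^0)}m+\frac{|\Omega|}2 .
\]
\end{thm}
\begin{proof}
By \eqref{eq:Eta} and \eqref{eq:Key} we have
$(1+\eta)N(\phi^m)\le N(\phi^{m-1})+\frac12|\Omega|$, which gives the first estimate.
The second is obtained by summing \eqref{eq:Key}.
\end{proof}

For $\pb\ne0$ the term $L(\chi)$ can be quadratic in the size of $u$, and for $k\ge2$
the identities above are not available. Both cases need a further argument. We set
\begin{equation}\label{eq:Lambda}
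 \Lambda=C_*\,\eps^{-2}(\eps^{-2}+\tau^{-1}),
\end{equation}
where $C_*$ is a sufficiently large constant that depends only on $\Omega$, the shape
regularity and $k$. The generic constants below are independent of $C_*$ and finite in
number, so we may assume that each of them is at most $\Lambda$.

\begin{thm}\label{thm:Main}
There is an exponent $c$, depending only on $k$, such that for all $\tau>0$,
$0<\eps\le1$ and $\phi^0\in S_h$ with $|\pb|\le1$, the solution of
\eqref{eq:Truncated} satisfies
\[
 \sup_{m\ge0}\|\phi^m\|_{H^1}\le K\big(1+\|\phi^0\|_{H^1}\big)
 \qquad\text{and}\qquad \limsup_{m\to\infty}\|\phi^m\|_{H^1}\le K,
\]
where $K=\Lambda^c$ if $k=1$ and $K=\exp(\Lambda^c)$ if $k\ge2$.
\end{thm}

The proof rests on three lemmas. We measure size by
\[
 Y(f)=\|\nabla f\|^2+16\Lambda\|f\|^2 .
\]
By \eqref{eq:Dual} and the Poincar\'e inequality,
\begin{equation}\label{eq:NY}
 N(f)\le Y(f)\le\Lambda^2(N(f)+1)\qquad\forall\,f\in\pb+\So.
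\end{equation}
Write $w_j=v_{j+1}-\frac23v_j$ and $\Gamma=\Lambda^{2k}$. We call the time step
\eqref{eq:Truncated} \emph{active} if $\|w_j\|^2>\Lambda^{-2}Y(u)$ for some $j<k_m$.

\begin{lem}\label{lem:Step}
In every time step we have, for $0\le j<k_m$,
\begin{equation}\label{eq:Growth}
 Y(v_{j+1})\le\Gamma Y(u),\qquad \|v_jw_j\|^2\le\Gamma Y(u),\qquad
 \|w_j\|_{L^6}^2\le C\Gamma Y(u).
\end{equation}
If the time step is not active, then $Y(\phi^m)\le\frac78Y(\phi^{m-1})$.
\end{lem}
\begin{proof}
Taking $\psi=w-\frac13\pb$ in \eqref{eq:Newton} gives
\[
 \tau^{-1}(v^+-u,w)_{-1}+\eps^2a(v^+,w)+3\|vw\|^2=\pb\,(v^2,w)+(u,w-\tfrac13\pb).
\]
The terms satisfy
\begin{align*}
 (v^+-u,w)_{-1}&=(w+\tfrac23v-u,w)_{-1}\ge-\tfrac14\|\tfrac23v-u\|_{-1}^2,\\
 a(v^+,w)&=\tfrac12\big(\|\nabla v^+\|^2-\tfrac49\|\nabla v\|^2+\|\nabla w\|^2\big),\\
 \pb\,(v^2,w)&\le\|vw\|^2+\tfrac14\|v\|^2,\\
 (u,w-\tfrac13\pb)&\le\tfrac12\eps^2\|\nabla w\|^2+C\eps^{-2}\|u\|^2 .
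\end{align*}
After multiplication by $2\eps^{-2}$ we obtain
\begin{equation}\label{eq:Smoothing}
 \|\nabla v^+\|^2+\|vw\|^2\le\tfrac49\|\nabla v\|^2+\Lambda\big(\|u\|^2+\|v\|^2\big).
\end{equation}
The right-hand side is at most $\max(Y(u),Y(v))$. Since $v^+$ and $u$ have the same
mean, $\|v^+\|^2\le C\|\nabla v^+\|^2+\|u\|^2$, and hence
$Y(v^+)\le\Lambda^2\max(Y(u),Y(v))$. Induction gives $Y(v_j)\le\Lambda^{2j}Y(u)$, and
\eqref{eq:Growth} follows from this, \eqref{eq:Smoothing} and the Sobolev inequality.

Now let $s=\max_j\|w_j\|$. From $v_{j+1}=\frac23v_j+w_j$ we get, for $j\ge1$,
\[
 \|v_j\|^2\le\big(\tfrac23\|u\|+3s\big)^2\le\tfrac12\|u\|^2+81s^2 .
\]
Iterating \eqref{eq:Smoothing} then yields
$\|\nabla v_j\|^2\le\frac49\|\nabla u\|^2+\frac95\Lambda(2\|u\|^2+81s^2)$ for $j\ge1$.
Therefore $Y(\phi^m)\le\frac34Y(u)+C\Lambda s^2$, which is at most $\frac78Y(u)$ if
$s^2\le\Lambda^{-2}Y(u)$.
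\end{proof}

Next we measure the region where a function is small. For a vertex $z$, let $\omega_z$
be the union of the elements containing $z$. For a set $Z$ of vertices, put
$|Z|=\sum_{z\in Z}|\omega_z|$. For $v\in S_h$ and $\lambda>0$, define
\[
 M_z(v)=\|v\|_{L^\infty(\omega_z)},\qquad
 g(v,\lambda)=\big|\{z:\,M_z(v)\le\lambda\}\big| .
\]
Note that $0\le g(v,\lambda)\le(d+1)|\Omega|$. The following lemma shows that, if
$\|vw\|$ is under control, $w$ can only be large when $g$ decreases.

\begin{lem}\label{lem:Gap}
There is a constant $C_0$, depending only on the shape regularity, with the following
property. For $v,v^+\in S_h$, $w=v^+-\frac23v$ and $\lambda>0$, the number
\[
 \beta=g(v,\lambda)-g(v^+,\lambda/2)+C_0\lambda^{-4}\|vw\|^2
\]
is nonnegative, and
\begin{equation}\label{eq:Gap}
 \|w\|^2\le C\big(\lambda^2+\lambda^{-2}\|vw\|^2+\beta^{2/3}\|w\|_{L^6}^2\big).
\end{equation}
\end{lem}
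\begin{proof}
A product of two nonzero polynomials is nonzero. By compactness on the reference
simplex and scaling, every element $T$ therefore satisfies
\[
 |T|\,\|v\|_{L^\infty(T)}^2\|w\|_{L^\infty(T)}^2\le C\|vw\|_{L^2(T)}^2 .
\]
For each vertex $z$ choose an element $T_z\subset\omega_z$ with
$\|v\|_{L^\infty(T_z)}=M_z(v)$. We have $|\omega_z|\le C|T_z|$, and each element is
chosen at most $d+1$ times. Thus
\begin{equation}\label{eq:Product}
 \sum_z|\omega_z|\,M_z(v)^2\,\|w\|_{L^\infty(T_z)}^2\le C\|vw\|^2 .
\end{equation}
Let
\[
 Z_-=\{z:\,M_z(v)>\lambda,\ M_z(v^+)\le\lambda/2\},\qquad
 Z_+=\{z:\,M_z(v)\le\lambda,\ M_z(v^+)>\lambda/2\}.
\]
For $z\in Z_-$ we have
$\|w\|_{L^\infty(T_z)}\ge\frac23\lambda-\frac12\lambda=\frac16\lambda$, so
\eqref{eq:Product} implies $|Z_-|\le C_0\lambda^{-4}\|vw\|^2$. Since
$g(v,\lambda)-g(v^+,\lambda/2)=|Z_+|-|Z_-|$, we conclude that $0\le|Z_+|\le\beta$.

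For $q=2,6$, the sum $\sum_z|\omega_z||w(z)|^q$ is equivalent to $\|w\|_{L^q}^q$. We
split the sum for $q=2$ into three parts. The vertices with $M_z(v)>\lambda$
contribute at most $C\lambda^{-2}\|vw\|^2$ by \eqref{eq:Product}, because $z\in T_z$.
Those in $Z_+$ contribute at most $C\beta^{2/3}\|w\|_{L^6}^2$ by H\"older's inequality.
At all other vertices $|w(z)|\le2\lambda$. This proves \eqref{eq:Gap}.
\end{proof}

We can now limit the number of active steps while the solution is large. Put
$\theta=\Lambda^{-(3k+6)}$.

\begin{lem}\label{lem:Count}
Let $p\ge0$ be an integer and $R^2=Y(\phi^\ell)$. Suppose that
\[
 R\ge\Lambda^{300k^2(p+1)}\qquad\text{and}\qquad
 g(\phi^\ell,R^{3/4})\le(p+\tfrac12)\theta .
\]
Then there is $m>\ell$ such that $Y(\phi^m)\le\Lambda^{-3}R^2$ and
$Y(\phi^j)\le\Gamma^pR^2$ for $\ell\le j\le m$.
\end{lem}
\begin{proof}
We may take $\ell=0$. Let $n=p+\lceil8(2kp+3)\ln\Lambda\rceil$ and
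$Q=\Lambda^{100k^2(p+1)}$, so that $R\ge Q^3$. Since $\ln\frac87>\frac18$ and
$n\le25k(p+1)\ln\Lambda$, we have
\begin{equation}\label{eq:Choice}
 (\tfrac78)^{n-p}\,\Gamma^p\le\Lambda^{-3}\qquad\text{and}\qquad
 \Lambda\,kn\,16^{kn}\,\Gamma^{p+1}\le Q .
\end{equation}
Let $m$ be the first index in $\{1,\dots,n\}$ with $Y(\phi^m)\le\Lambda^{-3}R^2$, and
let $m=n$ if there is none. It suffices to show that at most $p$ of the first $m$ time
steps are active. Indeed, Lemma~\ref{lem:Step} then gives $Y(\phi^j)\le\Gamma^pR^2$
for $j\le m$, and by \eqref{eq:Choice} it also gives $Y(\phi^m)\le\Lambda^{-3}R^2$ when
$m=n$.

Suppose there are more, and consider the time steps up to and including the $(p+1)$st
active one. Each of them starts from a function $u$ with
\begin{equation}\label{eq:Window}
 \Lambda^{-3}R^2<Y(u)\le\Gamma^pR^2 .
\end{equation}
The last iterate of a time step is the initial guess of the next. We can thus number
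all the iterates consecutively as $v_0,\dots,v_I$, with $I\le kn$. Let
$w_i=v_{i+1}-\frac23v_i$ and $\lambda_i=2^{-i}R^{3/4}$, and let $\beta_i\ge0$ be the
number in Lemma~\ref{lem:Gap} for $(v_i,v_{i+1},\lambda_i)$. By \eqref{eq:Growth} and
\eqref{eq:Window}, $\|v_iw_i\|^2\le\Gamma^{p+1}R^2$. The terms involving $g$ telescope,
so
\begin{equation}\label{eq:Budget}
 \sum_{i<I}\beta_i\le g(\phi^0,R^{3/4})+C_0\,kn\,16^{kn}\Gamma^{p+1}R^{-1}
 \le(p+\tfrac12)\theta+Q^{-2}<(p+1)\theta .
\end{equation}

On the other hand, an active time step that starts from $u$ contains an index $i$ with
\[
 \Lambda^{-2}Y(u)<\|w_i\|^2\le QR^{3/2}+C\Gamma\beta_i^{2/3}Y(u),
\]
where we used \eqref{eq:Gap}, \eqref{eq:Growth} and \eqref{eq:Choice}. By
\eqref{eq:Window},
$QR^{3/2}\le Q^{-1/2}R^2\le\frac12\Lambda^{-2}Y(u)$. Hence
$\beta_i^{2/3}>\Lambda^{-(2k+4)}$, that is, $\beta_i>\theta$. The $p+1$ active steps
give $p+1$ distinct such indices, which contradicts \eqref{eq:Budget}.
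\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
\emph{General $k$.} Take $p=\lceil\Lambda^{3k+7}\rceil$. The condition on $g$ in
Lemma~\ref{lem:Count} is then always satisfied. Put $R_*=\Lambda^{300k^2(p+1)}$ and
define indices $0=\ell_0<\ell_1<\cdots$ as follows. If $Y(\phi^{\ell_i})\ge R_*^2$, let
$\ell_{i+1}$ be the index provided by Lemma~\ref{lem:Count}. Otherwise let
$\ell_{i+1}=\ell_i+1$. In both cases
\[
 Y(\phi^{\ell_{i+1}})\le\max\big(\tfrac12Y(\phi^{\ell_i}),\,\Gamma R_*^2\big),
\]
and therefore
\[
 Y(\phi^j)\le\Gamma^p\max\big(2^{-i}Y(\phi^0),\,\Gamma R_*^2\big)
 \qquad\text{for }\ell_i\le j<\ell_{i+1}.
\]
Since $\|f\|_{H^1}^2\le Y(f)\le16\Lambda\|f\|_{H^1}^2$, both estimates of the theorem
hold with $K=\exp(\Lambda^c)$.

\emph{The case $k=1$.} Now $\Gamma=\Lambda^2$ and $\theta=\Lambda^{-9}$. We claim that
if $N(\phi^\ell)\ge\Lambda^{600}$, then there is $m>\ell$ such that
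\begin{equation}\label{eq:Claim}
 N(\phi^m)\le\Big(1-\frac1{4\Lambda}\Big)N(\phi^\ell)\qquad\text{and}\qquad
 Y(\phi^j)\le Y(\phi^\ell)\quad\text{for }\ell\le j<m .
\end{equation}
Let $u=\phi^\ell$, $R^2=Y(u)$ and $\lambda=R^{3/4}$. By \eqref{eq:NY} we have
$R\ge\Lambda^{300}$ and $R^2\le2\Lambda^2N(u)$.

If $g(u,\lambda)\le\theta/2$, we apply Lemma~\ref{lem:Count} with $p=0$. It gives
$N(\phi^m)\le\Lambda^{-3}R^2\le2\Lambda^{-1}N(u)$, and \eqref{eq:Claim} follows.

If $g(u,\lambda)>\theta/2$, we use \eqref{eq:Key} with a function $\chi$ supported
where $u$ is small. Let $\chi_0\in S_h$ have the nodal values
\[
 \chi_0(z)=\min\big(1,\max(0,\,2-M_z(u)/\lambda)\big).
\]
Then $0\le\chi_0\le1$ and $(\chi_0,1)\ge g(u,\lambda)/(d+1)$. An element on which
$\chi_0$ does not vanish identically has a vertex $z$ with $M_z(u)<2\lambda$, so
$|u|\le2\lambda$ on this element. Hence $\|u\chi_0\|\le C\lambda$. Let $z,z'$ be
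vertices of an element $T$ of diameter $h_T$, and let $\omega_T$ be the union of the
patches of the vertices of $T$. Then $|M_z(u)-M_{z'}(u)|$ is at most the oscillation
of $u$ on $\omega_T$, and by shape regularity
\[
 |\chi_0(z)-\chi_0(z')|\le C\lambda^{-1}h_T\|\nabla u\|_{L^\infty(\omega_T)}
 \le C\lambda^{-1}h_T|T|^{-1/2}\|\nabla u\|_{L^2(\omega_T)} .
\]
Summing over the elements gives
$\|\nabla\chi_0\|\le C\lambda^{-1}\|\nabla u\|\le CR^{1/4}$. Thus
$\chi=|\Omega|\chi_0/(\chi_0,1)$ has mean $1$ and
\[
 \|\chi\|_{H^1}+\|u\chi\|\le C\Lambda^9R^{3/4}.
\]
By \eqref{eq:Growth}, $\|v^+\|_{H^1}$ and $\|uw\|$ are at most $\Lambda R$. Applying the
Cauchy-Schwarz inequality to each term in \eqref{eq:L}, we find
$|L(\chi)|\le C\Lambda^{11}R^{7/4}$. Since $\eta\ge\Lambda^{-1}$, it follows from
\eqref{eq:Eta} and \eqref{eq:Key} that
\[
 (1+\Lambda^{-1})N(\phi^{\ell+1})\le N(u)+\Lambda^{12}R^{7/4}
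 \le\big(1+2\Lambda^{14}R^{-1/4}\big)N(u)\le\big(1+\tfrac12\Lambda^{-1}\big)N(u).
\]
So \eqref{eq:Claim} holds with $m=\ell+1$, and the claim is proved.

If instead $N(\phi^\ell)<\Lambda^{600}$, then $N(\phi^{\ell+1})\le\Lambda^{605}$ by
\eqref{eq:NY} and \eqref{eq:Growth}. As in the first part we obtain indices
$0=\ell_0<\ell_1<\cdots$, this time with
\[
 N(\phi^{\ell_i})\le\max\Big(\Big(1-\frac1{4\Lambda}\Big)^iN(\phi^0),\,\Lambda^{605}\Big)
\]
and $Y(\phi^j)\le\Lambda^2(N(\phi^{\ell_i})+1)$ for $\ell_i\le j<\ell_{i+1}$. This
gives both estimates with $K=\Lambda^c$.
\end{proof}

\begin{rem}
We have made no attempt to reduce the exponents. The proof uses no inverse inequality
with the global mesh size and no discrete maximum principle, so the meshes may be
graded and may have obtuse angles. Theorem~{\rm\ref{thm:ZeroMean}} holds, with the
same proof, for any finite dimensional subspace of $H^1(\Omega)$ that contains the
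constants.
\end{rem}

\section{The Energy Law}\label{sec:Energy}
The constant in Theorem~\ref{thm:Main} deteriorates as $\tau\to0$. In that regime,
however, every Newton iteration decreases the convex functional that is minimized by
the nonlinear scheme (cf.\ \cite[Remark~2.2]{BDS}).

\begin{thm}\label{thm:Energy}
There is $c_0>0$, depending only on $\Omega$, such that if
\begin{equation}\label{eq:SmallStep}
 \tau\le\eps^2\qquad\text{and}\qquad
 (\tau/\eps^2)^{1-d/4}E(\phi^0)\le c_0\,\eps^{d-1},
\end{equation}
then for every $k$ and all $m\ge1$
\begin{equation}\label{eq:EnergyLaw}
 E(\phi^m)+\frac{\tau\eps}2\|\nabla\mu^m\|^2
 +\frac\eps4\sum_{j<k_m}\|\nabla(v_{j+1}-v_j)\|^2\le E(\phi^{m-1}).
\end{equation}
\end{thm}
\begin{proof}
By induction we may assume that $u=\phi^{m-1}$ satisfies $E(u)\le E(\phi^0)$. Let
\[
 \Phi(v)=\eps E(v)+\tfrac12\|v-u\|^2+\tfrac1{2\tau}\|v-u\|_{-1}^2 .
\]
Then \eqref{eq:Newton} is Newton's iteration for $\Phi'=0$ on $\pb+\So$. With
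$\delta=v^+-v$ we have
\[
 D:=N(\delta)+3\|v\delta\|^2=\Phi''(v)(\delta,\delta)=-\Phi'(v)\delta .
\]
Taylor's formula and $v\delta^3\le\frac12v^2\delta^2+\frac12\delta^4$ give
\begin{equation}\label{eq:Taylor}
 \Phi(v^+)=\Phi(v)-\tfrac12D+\int_\Omega\big(v\delta^3+\tfrac14\delta^4\big)dx
 \le\Phi(v)-\tfrac13D+\tfrac34\|\delta\|_{L^4}^4 .
\end{equation}
By \eqref{eq:Dual},
$\|\delta\|^2\le\|\delta\|_{-1}\|\nabla\delta\|\le(\tau/\eps^2)^{1/2}D\le D$. Therefore
\[
 D\le\eps^2\|\nabla v\|\|\nabla\delta\|+\|v^2-1\|\|v\delta\|+\|v-u\|\|\delta\|
 +\tau^{-1}\|v-u\|_{-1}\|\delta\|_{-1}\le C\Phi(v)^{1/2}D^{1/2},
\]
so $D\le C\Phi(v)$. The Gagliardo-Nirenberg inequality for functions with zero mean now
yields
\[
 \|\delta\|_{L^4}^4\le C\|\delta\|^{4-d}\|\nabla\delta\|^d
 \le C(\tau/\eps^2)^{1-d/4}\eps^{-d}\,\Phi(v)\,D,
\]
with $C$ depending only on $\Omega$. If $\Phi(v)\le\eps E(\phi^0)$ and $c_0$ is small
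enough, then \eqref{eq:SmallStep} and \eqref{eq:Taylor} imply
$\Phi(v^+)\le\Phi(v)-\frac14D$. Since $\Phi(v_0)=\eps E(u)$, this applies successively
to all the iterates. We sum over $j$ and use
$\tau^{-1}\|\phi^m-u\|_{-1}^2=\tau\eps^2\|\nabla\mu^m\|^2$ to obtain
\eqref{eq:EnergyLaw}.
\end{proof}

\begin{rem}
When $\eps E(\phi^0)$ is of order one, \eqref{eq:SmallStep} has the same scaling in
$\eps$ as the restriction found by Li and Tang {\rm\cite{LT}} for the
implicit-explicit Fourier scheme. The idea of using the energy of the previous step
to control the nonlinear remainder is also taken from {\rm\cite{LQT,LT}}.
\end{rem}

Together, Theorems~\ref{thm:Main} and~\ref{thm:Energy} cover all time step sizes.

\begin{cor}\label{cor:Uniform}
Let $|\pb|\le1$, $0<\eps\le1$ and $X=C(1+E(\phi^0))/\eps$, with $C$ sufficiently large.
There is an exponent $c$, depending only on $k$, such that for every $\tau>0$
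\[
 \sup_{m\ge0}E(\phi^m)\le
 \begin{cases}X^c&\text{if }k=1,\\ \exp(X^c)&\text{if }k\ge2.\end{cases}
\]
\end{cor}
\begin{proof}
If \eqref{eq:SmallStep} holds, then $E(\phi^m)\le E(\phi^0)$. Otherwise
$\tau^{-1}\le C\eps^{-10}(1+E(\phi^0))^4$, and so $\Lambda\le X^{12}$. We then apply
Theorem~\ref{thm:Main}, together with $\|\phi^0\|_{H^1}^2\le X$ and
$E(f)\le C\eps^{-1}(1+\|f\|_{H^1}^4)$.
\end{proof}

The restriction on $\tau$ in Theorem~\ref{thm:Energy} cannot be removed, even for data
with values in $[-1,1]$.

\begin{thm}\label{thm:Failure}
Let $k=1$. There are constants $C_1,c_1>0$, depending only on $\Omega$ and the shape
regularity, with the following property. If $C_1\eps^2\le\tau\le1$ and $h$ is
sufficiently small in terms of $\eps$ and $\tau$, then there is $\phi^0\in\So$ with
$\|\phi^0\|_{L^\infty}\le1$ and
\[
 E(\phi^1)\ge c_1\,\frac{\tau}{\eps^2}\,E(\phi^0).
\]
\end{thm}
\begin{proof}
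Let $\sigma=\eps\tau^{-1/2}$ and $\varrho=(\sigma\tau)^{1/2}$. Both are as small as we
wish if $C_1$ is large, and $\varrho^2/\tau=\eps^2/\varrho^2=\sigma$. For
$\zeta(x)=\cos(x_1/\varrho)$, integration by parts and the trace theorem give
$|(\zeta,\nu)|\le C\varrho\|\nu\|_{H^1}$ for all $\nu\in H^1(\Omega)$. In the same way,
$\|\zeta\|^2=\frac12|\Omega|+O(\varrho)$. Let $\zeta_h\in\So$ be the nodal interpolant
of $\zeta$ minus its mean. For small $h$,
\[
 \|\zeta_h\|_{L^\infty}\le2,\qquad \|\zeta_h\|^2\ge\tfrac14|\Omega|,\qquad
 \|\zeta_h\|_{-1}\le C\varrho,\qquad \|\nabla\zeta_h\|\le C\varrho^{-1}.
\]
Hence $u=\phi^0=\sigma^{1/2}\zeta_h$ satisfies $|u|\le1$, $\eps E(u)\le C$ and
\[
 C^{-1}\sigma\le\|u\|^2\le C\sigma,\qquad N(u)+3\|u\|_{L^4}^4\le C\sigma^2 .
\]
By \eqref{eq:Newton}, the increment $\delta=\phi^1-u$ solves
\[
 \tau^{-1}(\delta,\psi)_{-1}+\eps^2a(\delta,\psi)+3(u^2\delta,\psi)
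 =(u-u^3,\psi)-\eps^2a(u,\psi)\qquad\forall\,\psi\in\So .
\]
Let $D=N(\delta)+3\|u\delta\|^2$. For $\psi=u$, the left-hand side is at most
$C\sigma D^{1/2}$ and the right-hand side is at least $C^{-1}\sigma-C\sigma^2$. Thus
$D\ge C^{-1}$. For $\psi=\delta$ we get
$D\le C\sigma^{1/2}\|\delta\|+C\sigma D^{1/2}$, and hence
$\|\delta\|\ge C^{-1}\sigma^{-1/2}$. It follows that $\|\phi^1\|^2\ge C^{-1}\sigma^{-1}$
and
\[
 \eps E(\phi^1)\ge\frac{(\|\phi^1\|^2-|\Omega|)^2}{4|\Omega|}\ge C^{-1}\sigma^{-2}
 =C^{-1}\frac\tau{\eps^2}. \qedhere
\]
\end{proof}

\begin{rem}
Large steps and nonzero means both occur in the computations of {\rm\cite{BDS}}. The
first experiment there includes $\eps=0.001$ and $\tau=0.002/64$, so that
$\tau/\eps^2\approx31$, and its initial function has mean $-\frac12$.
\end{rem}

\section{Error Estimates}\label{sec:Error}
We now compare the linear scheme with the nonlinear scheme \eqref{eq:Scheme}. In this
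section $C$ may depend on $\Omega$, $\eps$, the final time $T=M\tau$ and a bound $E_0$
for $E(\phi^0)$, but not on $h$ or $\tau$.

\begin{thm}\label{thm:Compare}
Let $k=1$. There is $\tau_1=\tau_1(\Omega,\eps,E_0)>0$ such that for $\tau\le\tau_1$
\[
 \sum_{m=1}^M\|\nabla(\phi^m-\hp^m)\|^2+\tau\sum_{m=1}^M\|\nabla(\mu^m-\hm^m)\|^2
 \le C\rho^2,\qquad \rho=\max_{1\le m\le M}\|\hp^m-\hp^{m-1}\| .
\]
\end{thm}
\begin{proof}
Put $\delta^m=\phi^m-\phi^{m-1}$, $e^m=\phi^m-\hp^m$ and $\xi^m=e^m-e^{m-1}$. All three
belong to $\So$, and $e^0=0$. For small $\tau$, Theorem~\ref{thm:Energy} gives
\begin{equation}\label{eq:Apriori}
 \sup_m\|\phi^m\|_{H^1}\le C\qquad\text{and}\qquad\sum_m\|\nabla\delta^m\|^2\le C,
\end{equation}
with $C$ independent of $T$. The cubic $(\phi^m)^3$ exceeds its linearization at
$\phi^{m-1}$ by $r^m=(\delta^m)^2(\phi^m+2\phi^{m-1})$. Subtracting the two schemes, we
find
\[
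 \tau^{-1}(\xi^m,\psi)_{-1}+\eps^2a(e^m,\psi)+\big((\phi^m)^3-(\hp^m)^3,\psi\big)
 =(e^{m-1},\psi)+(r^m,\psi)\qquad\forall\,\psi\in\So.
\]
By the H\"older and Sobolev inequalities and \eqref{eq:Apriori},
\[
 \|r^m\|_{L^{6/5}}\le C\|\delta^m\|_{L^3}^2\le C\|\delta^m\|\,\|\nabla\delta^m\| .
\]
We take $\psi=e^m$, drop the nonnegative cubic term and use \eqref{eq:Dual} to obtain
\begin{equation}\label{eq:ErrorStep}
 \tau^{-1}\big(\|e^m\|_{-1}^2-\|e^{m-1}\|_{-1}^2+\|\xi^m\|_{-1}^2\big)
 +\eps^2\|\nabla e^m\|^2\le C\|e^{m-1}\|_{-1}^2+C\|\delta^m\|^2\|\nabla\delta^m\|^2 .
\end{equation}
Since $\|\delta^m\|\le\rho+\|\xi^m\|$ and
$\|\xi^m\|^2\le\|\xi^m\|_{-1}\|\nabla\xi^m\|$, the last term is at most
\[
 C\rho^2\|\nabla\delta^m\|^2
 +C\tau^{1/2}\big(\tau^{-1}\|\xi^m\|_{-1}^2+\|\nabla e^m\|^2+\|\nabla e^{m-1}\|^2\big).
\]
Now sum \eqref{eq:ErrorStep} over $1\le m\le n$. For small $\tau$ the terms with the
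factor $\tau^{1/2}$ can be absorbed, and \eqref{eq:Apriori} yields
\[
 \tau^{-1}\|e^n\|_{-1}^2
 +\frac12\sum_{m=1}^n\big(\tau^{-1}\|\xi^m\|_{-1}^2+\eps^2\|\nabla e^m\|^2\big)
 \le C\rho^2+C\tau\sum_{m<n}\tau^{-1}\|e^m\|_{-1}^2 .
\]
The theorem follows from the discrete Gronwall inequality and the identity
$\tau^{-1}\|\xi^m\|_{-1}^2=\tau\eps^2\|\nabla(\mu^m-\hm^m)\|^2$.
\end{proof}

\begin{cor}\label{cor:Error}
Let $k=1$ and $\tau\le\tau_1$. Suppose that $\phi^0$ and $\phi(0)$ have the same mean,
that $\partial_t\phi\in L^\infty(0,T;L^2(\Omega))$, and that the nonlinear scheme
satisfies \eqref{eq:KnownError}, as in Remark~{\rm\ref{rem:Known}}. Then
\eqref{eq:KnownError} also holds, with a larger constant, for $(\phi^m,\mu^m)$ in place
of $(\hp^m,\hm^m)$.
\end{cor}
\begin{proof}
The errors $\phi(m\tau)-\hp^m$ have zero mean. The Poincar\'e inequality and
\eqref{eq:KnownError} therefore give
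$\rho\le\tau\|\partial_t\phi\|_{L^\infty(0,T;L^2)}+C(\tau+h)$. The result follows from
Theorem~\ref{thm:Compare} and the triangle inequality.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusions}
For the quartic potential, stopping Newton's iteration after one step turns the convex
splitting method into a linear scheme that keeps two of its main properties. The
energy is bounded for all time without any condition on the time step, and the error
estimate for smooth solutions is unchanged. What is lost for large time steps is the
monotonicity of the energy. No stabilization term, truncation of the potential or
auxiliary variable is involved.

Several questions remain. We do not know whether the bound for $k\ge2$ can be made
polynomial or independent of $k$, nor whether the solution converges to an equilibrium
when $\tau$ is large. Our analysis assumes exact linear solves, and it does not cover
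the second order method of \cite{BDS2}.

\end{document}
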